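# Kernel Generalized Variance and the Information in a Broken Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what the kernel generalized variance of Bach and Jordan measures, for any number $m$ of variables. Its unregularized limit $\mathcal I$ is a log-determinant that depends only on pairs of variables. Draw $N$ independent rows from a fixed law that has a density with respect to the product of its marginals, and shuffle each column separately. When $\mathcal I$ is finite, the parity relations satisfied by the variables form a finite abelian group $H$. We prove that the mutual information between the columns then converges to $\mathcal I+\log|H|$ if and only if the likelihood ratio of every set of $k\ge3$ variables exceeds $N^{k-1}$ with probability $o(1/N)$. In that case, shuffling erases all dependence except the pairwise dependence and the parity relations. We also prove that no test detects dependence consistently, along any subsequence, exactly when $\mathcal I$ is finite and these probabilities are $O(1/N)$. For a fixed law, this settles the detection problem for broken samples with any number of lists.

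## 1 Introduction

A *broken sample* is a table of data whose columns have been shuffled separately. Let $x=(x_1,\dots,x_m)$ have law $P$, let $x^1,\dots,x^N$ be independent copies of $x$, and let $\pi_1,\dots,\pi_m$ be independent uniform permutations. We observe the $m$ lists

$$y_j=\big(x_j^{\pi_j(1)},\dots,x_j^{\pi_j(N)}\big),\qquad j=1,\dots,m. \tag{1}$$

Each list is an ordinary sample from one marginal of $P$. The dependence that remains is measured by the mutual information $M_N$ between the lists, that is, the Kullback-Leibler divergence of their joint law from the product of their laws. In particular, $M_1$ is the mutual information between the components of $x$.

In their work on independent component analysis, Bach and Jordan (2001) replaced $M_1$ by the *kernel generalized variance* (KGV). It maps each variable to a feature space and computes the mutual information as though the features were jointly Gaussian. They related it to a kernel-free quantity $\mathcal I$, the "Gaussian mutual information," and sketched a proof, for two variables, that $\mathcal I$ agrees with $M_1$ to second order near independence. For three or more variables even this local agreement fails, because $\mathcal I$ sees only pairs (see Gretton et al., 2005). Later work found exact interpretations for other kernel quantities (Fukumizu et al., 2008, Bach, 2023). Our question is what the $m$-variable determinant itself measures.

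We show that, under a tail condition that is necessary as well as sufficient,

$$\lim_{N\to\infty}M_N=\mathcal I+\log|H|. \tag{2}$$

Here $H$ is a finite abelian group that records identities such as $x_1+x_2+x_3=0 \bmod 2$. It is trivial whenever $P$ has a positive density with respect to the product of its marginals. Thus the KGV measures the dependence that survives shuffling, and its restriction to pairs reflects a property of shuffling itself.

Broken samples with two lists go back to DeGroot et al. (1971). Bai and Hsing (2005) computed the second moment of the likelihood ratio from the canonical correlations. Jiao et al. (2025) proved their conjecture that dependence can be detected exactly when the $\chi^2$-information is infinite or the maximal correlation is one. Limit laws for the two-list likelihood ratio are also known (see Harchaoui et al., 2024). For finite alphabets, Eq. (2) follows from the classical local limit theorem. Our contribution is the case of three or more variables on general spaces, with exact conditions for Eq. (2) and for detection.

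Two difficulties arise in that case. First, the two-list theory rests on a singular value decomposition and a finite second moment, and neither is available. The critical integrability for $k\ge 3$ variables turns out to be weak $L^{k/(k-1)}$. We reach it by expanding the likelihood ratio and estimating each term at its own scale. Second, parity relations are destroyed by arbitrarily small noise, so they must be tracked through every approximation.

Section 2 gives the background and Section 3 states the results. We treat bounded densities in Section 4 and densities close to independence in Section 5. Section 6 combines the two, and Section 7 discusses related work and open questions.

## 2 Background

Throughout, $m\ge2$ and $P$ are fixed, and the variables take values in arbitrary measurable spaces. Constants $c,C>0$ may change from line to line and never depend on $N$.

### 2.1 Broken samples

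Let $Q=P_1\otimes\cdots\otimes P_m$ be the product of the marginals of $P$, and let $\mathsf S_NP$ be the law of the table (1). Then $\mathsf S_NQ=Q^N$ and $M_N=D(\mathsf S_NP\,\|\,Q^N)$.

Suppose that $P$ charges a $Q$-null set. The event that some choice of one entry per list lies in this set is null under $Q^N$. Its probability under $\mathsf S_NP$ is positive and tends to one. Hence $M_N=\infty$ and dependence is detectable. **From now on we assume that $P$ has a density $\ell$ with respect to $Q$.**

For an integrable function $f$ and $S\subset\{1,\dots,m\}$, write $f_S=E_Q[f\mid x_S]$ for its marginal. Thus $\ell_S$ is the likelihood ratio of $x_S$ against independence, and $\ell_j=1$. Norms of functions refer to $Q$ or $Q^N$. For a signed measure, $\|\cdot\|_1$ is the total variation norm.

Let $\operatorname{Sym}$ average a function of the table over all permutations of each column. It is a contraction on every $L^p(Q^N)$. Put $\Lambda_N(f)=\operatorname{Sym}(f^{\otimes N})$, so that $\mathsf S_NP$ has density $\Lambda_N(\ell)$. For integrable $f,f'$ of any sign, the binomial theorem gives

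$$\Lambda_N\big(af+(1-a)f'\big)=\sum_{n=0}^N\binom Nn a^n(1-a)^{N-n}\operatorname{Sym}\big(\Lambda_n(f)\otimes\Lambda_{N-n}(f')\big). \tag{3}$$

We also use the identity behind the two-list theory (Bai and Hsing, 2005). If $\varphi(u,v)$ is a square-integrable kernel with singular values $s_i$, then

$$\Big\|\frac1{n!}\sum_\pi\prod_{i=1}^n\varphi(u^{\pi(i)},v^i)\Big\|_2^2=h_n(s_1^2,s_2^2,\dots),\qquad \sum_n h_nt^n=\prod_i(1-ts_i^2)^{-1}, \tag{4}$$

where $h_n$ is the complete homogeneous symmetric polynomial. Indeed, the function on the left is the kernel of the $n$th symmetric tensor power of the operator defined by $\varphi$.

### 2.2 Generalized variance

Let $\mathcal H=\bigoplus_jL^2_0(P_j)$ be the space of $m$-tuples of centered square-integrable functions. The correlation operator $R$ on $\mathcal H$ is defined by

$$\langle u,Ru\rangle=\operatorname{var}_P\sum_ju_j(x_j).$$

Its diagonal blocks are identities, its $(i,j)$ block has kernel $\ell_{ij}-1$, and $0\le R\le mI$.

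A *discretization* $\Pi$ consists of a finite partition of each of the $m$ spaces. Limits in $\Pi$ are taken under refinement. Let $P^\Pi$ be the law obtained by resampling each $x_j$ from $P_j$ within its cell. Its density is $\ell^\Pi=E_Q[\ell\mid\Pi]$. Let $R^\Pi$ be the compression of $R$ to functions that are constant on cells, with eigenvalues $\lambda_i$. Following Bach and Jordan, define

$$\mathcal I=\sup_\Pi\mathcal I^\Pi,\qquad \mathcal I^\Pi=-\tfrac12\log\det R^\Pi=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i).$$

The last equality holds because the trace of $R^\Pi$ equals its dimension. Appendix B shows that the population KGV contrast tends to $\mathcal I$ as its regularization vanishes, for example with a Gaussian kernel of any fixed width. From the last expression,

$$\mathcal I<\infty\iff \ell_{ij}\in L^2\text{ for all }i\ne j,\ \text{ and }R\ge\lambda I\text{ for some }\lambda\in(0,1]. \tag{5}$$

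Let $z$ be the standard Gaussian process indexed by $\mathcal H$. Under (5), the centered Gaussian process with covariance $R$ has an almost surely positive density $\Gamma_R$ with respect to the law of $z$. This is the Feldman-Hájek theorem (Bogachev, 1998). The density $\Gamma_R$ is the $L^1$ limit of the finite-dimensional ratios $\Gamma_{R^\Pi}$, and $E\,\Gamma_R\log\Gamma_R=\mathcal I$. For two such operators $R,R'\ge\lambda I$,

$$\|\Gamma_R-\Gamma_{R'}\|_1\le\|R-R'\|_{HS}/\lambda. \tag{6}$$

This follows from Pinsker's inequality, since the symmetrized divergence is $\frac12\operatorname{tr}[(R-R')R'^{-1}(R-R')R^{-1}]$.

### 2.3 Relations and tails

A *relation* of $P$ is a tuple $\chi=(\chi_1,\dots,\chi_m)$ of measurable functions with values in the unit circle such that

$$\chi_1(x_1)\cdots\chi_m(x_m)=1\qquad P\text{-almost surely}.$$

It is *trivial* if every $\chi_j$ is almost surely constant. Let $H$ be the group of relations modulo the trivial ones. If $\ell>0$, the identity also holds for independent variables, and $H$ is trivial. The next lemma is proved in Appendix A.

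**Lemma 1** *If $\mathcal I<\infty$, then $H$ is finite.*

In that case each $\chi_j^{|H|}$ is constant, so $\chi_j$ takes finitely many values. Hence all relations are measurable with respect to one discretization. The *parity check* of a table is

$$\xi_N=\frac1{|H|}\sum_{\chi\in H}\prod_{i=1}^N\prod_{j=1}^m\chi_j(x_j^i). \tag{7}$$

It equals one if all the products in the sum are one, and zero otherwise. It is unchanged by shuffling, and equals one under $\mathsf S_NP$.

Finally, define the *tail constant*

$$\tau=\max_{|S|\ge3}\ \limsup_{u\to\infty}\ u\,P\big(\ell_S>u^{|S|-1}\big)\in[0,\infty],$$

with $\tau=0$ when $m=2$. To interpret it, note that an entry of one list can be completed to a $k$-tuple in $N^{k-1}$ ways. Thus $\tau$ counts the rows whose likelihood ratio outweighs the number of competing completions. A sufficient condition for $\tau=0$ is that $\ell_S\in L^{k/(k-1)}$ whenever $|S|=k\ge3$.

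## 3 The information in a broken sample

### 3.1 Mutual information

Our first theorem gives the exact range of validity of Eq. (2).

**Theorem 1** *Let $P\ll Q$. If $\mathcal I=\infty$, then $M_N\to\infty$. If $\mathcal I<\infty$, then $\liminf M_N\ge\mathcal I+\log|H|$, and*

$$M_N\to\mathcal I+\log|H|\quad\text{if and only if}\quad\tau=0.$$

### 3.2 The likelihood ratio

Behind Theorem 1 lies a description of the whole statistical experiment.

**Theorem 2** *Let $P\ll Q$, $\mathcal I<\infty$ and $\tau=0$. Under $Q^N$,*

$$\big(\Lambda_N(\ell),\ \xi_N\big)\to\big(|H|\,\xi\,\Gamma_R,\ \xi\big)\quad\text{in distribution},$$

*where $\xi$ is a Bernoulli variable of mean $1/|H|$, independent of $z$. If $P'$ satisfies the same hypotheses and has the same pair marginals and the same relations as $P$, then $\|\mathsf S_NP-\mathsf S_NP'\|_1\to0$.*

The theorem also has a combinatorial reading. The variable $\Lambda_N(\ell)$ is the normalized permanent of the $m$-dimensional array $\ell(x_1^{i_1},\dots,x_m^{i_m})$. Since $\Gamma_R>0$, with probability tending to one, $m$ independent samples can be regrouped into $N$ rows lying in $\{\ell>0\}$ if and only if they pass the parity check.

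### 3.3 Detection

**Theorem 3** *For $P\ll Q$, the following are equivalent.*

*(a) $\sup_NM_N<\infty$.*

*(b) $\mathsf S_NP$ is contiguous to $Q^N$.*

*(c) There is no subsequence along which a test of $\mathsf S_NP$ against $Q^N$ has both error probabilities tending to zero.*

*(d) $\mathcal I<\infty$ and $\tau<\infty$.*

For $m=2$, condition (d) reduces by (5) to the criterion of Bai and Hsing (2005) and Jiao et al. (2025).

### 3.4 Examples

*Gaussian variables.* Let $x$ be Gaussian with nonsingular correlation matrix $C$. The Hermite polynomials split $R$ into the entrywise powers $C^{\circ r}$. A Gaussian integral shows that $\ell_S\in L^{k/(k-1)}$ when the eigenvalues of the submatrix $C_S$ are less than $k$. This always holds, because they are positive and sum to $k$. Hence

$$M_N\to-\frac12\sum_{r\ge1}\log\det C^{\circ r}.$$

The first term is $M_1$, the formula that motivated the KGV.

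*Finite groups.* Let $m\ge3$, and let $x$ be uniform on the solutions of $x_1\cdots x_m=e$ in a finite group $G$. The variables are pairwise independent, so $\mathcal I=0$. The group $H$ consists of the one-dimensional characters of $G$. Thus $M_1=\log|G|$, while $M_N\to\log|G/[G,G]|$. The limit equals $M_1$ for an abelian group and is zero for $A_5$.

*The tail threshold.* Let $m\ge3$ and $0<a<1$. On $(\mathbb R/\mathbb Z)^m$, take the density proportional to $\operatorname{dist}(x_1+\dots+x_m,\mathbb Z)^{-a}$. Any $m-1$ of the variables are independent, $H$ is trivial, and $M_1$ is finite. Moreover $P(\ell>t)\asymp t^{-(1-a)/a}$. Therefore $M_N\to0$ if $a<1-1/m$, and $M_N$ is unbounded if $a>1-1/m$. At $a=1-1/m$, it is bounded but does not tend to zero.

## 4 Bounded densities

In this section we assume $\mathcal I<\infty$.

### 4.1 Two ways of comparing sequences

For sequences of probability measures, write $\mu_N\preceq\nu_N$ if there are $C$ and $c\in(0,1]$ such that $\mu_N(E)\le C\nu_N(E)^c$ for all $N$ and all events $E$. This relation is transitive. By Jensen's inequality, it is preserved by common Markov kernels and by mixtures with common weights and constants. By Hölder's inequality, it holds whenever $d\mu_N/d\nu_N$ is bounded in $L^p(\nu_N)$ for some $p>1$.

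For $u\in\mathcal H$, let $z_N(u)=N^{-1/2}\sum_{i,j}u_j(x_j^i)$. Under $Q^N$, the finite-dimensional laws of $(z_N,\xi_N)$ converge to those of $(z,\xi)$. To see this, insert (7) in $E[\xi_Ne^{iz_N(u)}]$. The trivial relation is handled by the central limit theorem. Every other term tends to zero, because $|E_Q\prod_j\chi_j|<1$.

Write $Y_N\rightsquigarrow Y$ if, for every $\epsilon>0$, there is a bounded continuous function $F$ of $\xi$ and finitely many coordinates of $z$ such that

$$\limsup_N\|Y_N-F(z_N,\xi_N)\|_1\le\epsilon,\qquad\|Y-F(z,\xi)\|_1\le\epsilon.$$

This convergence is linear, is preserved by multiplication by the parity check, and is closed under approximation of both sides in the two seminorms above. It implies $\|Y_N\|_1\to\|Y\|_1$ and convergence of $(Y_N,\xi_N)$ in distribution.

If $\mathsf S_NP\preceq Q^N$, then Markov's inequality gives $\mathsf S_NP(\Lambda_N(\ell)>t)\le Ct^{-c}$. Hence $\Lambda_N(\ell)\log\Lambda_N(\ell)$ is uniformly integrable under $Q^N$, and $\sup_NM_N<\infty$. In particular,

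$$\mathsf S_NP\preceq Q^N\ \text{ and }\ \Lambda_N(\ell)\rightsquigarrow|H|\xi\Gamma_R\quad\Longrightarrow\quad M_N\to\mathcal I+\log|H|. \tag{8}$$

### 4.2 Multinomial variables

We use the lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, Chapter 5). Let $X^i$ be independent copies of a bounded vector $X\in\mathbb Z^d$ with nonsingular covariance $\Sigma$. Let $X_0$ be a support point, and let $\mathcal L$ be the lattice generated by the differences of support points. Then, uniformly in $s\in NX_0+\mathcal L$,

$$N^{d/2}\Pr\Big(\sum_{i\le N}X^i=s\Big)=[\mathbb Z^d:\mathcal L]\ \phi_\Sigma\Big(\frac{s-NEX}{\sqrt N}\Big)+o(1), \tag{9}$$

where $\phi_\Sigma$ is the centered Gaussian density.

**Lemma 2** *For every discretization, $\mathsf S_NP^\Pi\preceq Q^N$. If all relations are $\Pi$-measurable, then $\Lambda_N(\ell^\Pi)\rightsquigarrow|H|\xi\Gamma_{R^\Pi}$.*

**Proof** Discard null cells. Let $X\in\mathbb Z^d$ be the vector of cell indicators, with one cell omitted for each variable, and let $Z_N$ be the centered count vector divided by $\sqrt N$. Then $\Lambda_N(\ell^\Pi)$ is the ratio of the probabilities of the count vector under $P$ and under $Q$. Both covariances are nonsingular, and the lattice under $Q$ is $\mathbb Z^d$.

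By (9), the numerator is at most $CN^{-d/2}$. By Stirling's formula and the inequality $D\le\chi^2$, the denominator is at least $cN^{-d/2}e^{-C|Z_N|^2}$. Thus $\Lambda_N(\ell^\Pi)\le Ce^{C|Z_N|^2}$. Under $P^\Pi$, the vector $Z_N$ is uniformly subgaussian by Hoeffding's inequality. It follows that $\Lambda_N(\ell^\Pi)$ is bounded in $L^{1+c}(Q^N)$, which proves the first claim.

Characters of $\mathbb Z^d$ correspond to tuples of circle-valued functions of the cells, modulo constants. Such a tuple has a $P$-almost surely constant product exactly when the character is trivial on the lattice $\mathcal L$ of $P$. Under the second hypothesis, therefore, $[\mathbb Z^d:\mathcal L]=|H|$, and $\xi_N$ is the indicator that the count vector lies in $NX_0+\mathcal L$. Eq. (9) now gives

$$\Lambda_N(\ell^\Pi)-|H|\xi_N\Gamma_{R^\Pi}(z_N)\to0$$

uniformly for $Z_N$ in bounded sets. Since $Z_N$ is tight under $P^\Pi$, multiplying by a continuous cutoff proves the second claim. ■

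### 4.3 General variables

**Lemma 3** *If $\ell$ is bounded and $\mathcal I<\infty$, then $\mathsf S_NP\preceq Q^N$ and $\Lambda_N(\ell)\rightsquigarrow|H|\xi\Gamma_R$.*

**Proof** We discretize one column at a time, keeping the other columns linked. Fix $j$, put $u=x_j$, and let $v$ collect the other variables, with density $\ell_{-j}$. With respect to the product of the laws of $u$ and $v$, the pair has density $\ell/\ell_{-j}$. Its squared $L^2$ norm is $\int\ell^2/\ell_{-j}\,dQ\le\|\ell\|_\infty$.

The associated operator is thus Hilbert-Schmidt. Its singular functions for the singular value one are the functions of $u$ that are almost surely functions of $v$. They form a finite-dimensional space, spanned by the indicators of a finite partition $\Pi_j^0$. Conditionally on a cell of $\Pi_j^0$, the pair $(u,v)$ has a density $\varphi$ with square-summable singular values $1>\rho_1\ge\rho_2\ge\cdots$.

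Let $\Pi_j$ refine $\Pi_j^0$, and let $P'$ be obtained by resampling $u$ within its $\Pi_j$-cell. The corresponding density $\varphi'$ is a conditional expectation of $\varphi$. Its singular values satisfy $\rho_i'\le\rho_i$, and $\sum\rho_i'^2\to\sum\rho_i^2$ as $\Pi_j$ is refined.

Consider the experiment in which the rows are grouped by their $\Pi_j^0$-cell and only column $j$ is shuffled, within each group. The broken sample is obtained from it by further shuffling. The group sizes have the same law under $P$ and $P'$. In a group of size $n$, the densities against independence of $u$ and $v$ are the functions in (4) built from $\varphi$ and $\varphi'$. The first has squared norm at most $\prod_i(1-\rho_i^2)^{-1}$. The second is a conditional expectation of the first, so their squared distance is

$$h_n(1,\rho^2)-h_n(1,\rho'^2)=\sum_{l\le n}\big(h_l(\rho^2)-h_l(\rho'^2)\big)\le\prod_i(1-\rho_i^2)^{-1}-\prod_i(1-\rho_i'^2)^{-1}.$$

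There are finitely many groups. Hence $\sup_N\|\mathsf S_NP-\mathsf S_NP'\|_1\to0$ as $\Pi_j$ is refined. When $\Pi_j=\Pi_j^0$, we have $\varphi'=1$, and the norm bound gives $\mathsf S_NP\preceq\mathsf S_NP'$.

Resampling operations on different columns are Markov kernels that commute with each other and with shuffling. Applying them in turn, we obtain

$$\lim_\Pi\sup_N\|\Lambda_N(\ell)-\Lambda_N(\ell^\Pi)\|_1=0,\qquad\mathsf S_NP\preceq\mathsf S_NP^{\Pi^0}.$$

Lemma 2 completes the proof. ■

## 5 Densities close to independence

Keeping $m-1$ columns linked loses too much when $\ell$ is unbounded. In this section we use the shuffling of every column.

### 5.1 An expansion with a separate scale for each term

Set $p=1+1/m$. A function of $x_S$ is *canonical* if it integrates to zero in each of its variables. For $|S|\ge2$, each splitting of $S$ into two nonempty parts turns such a function into an integral operator between $L^2$ spaces. Let $\|\cdot\|_{op}$ be the smallest of the resulting operator norms.

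We call $f$ *$(\eta,B)$-small* if, for every integer $n\ge1$, there is a decomposition $f=\sum_{|S|\ge2}(a_S+b_S)$ into canonical functions of $x_S$ such that, with $k=|S|$,

$$\|a_S\|_p\le\eta\,n^{\frac k{m+1}-1},\qquad\|b_S\|_{op}\le\eta\,n^{\frac k2-1},\qquad\|b_S\|_2\le B\,n^{\frac k2-1}. \tag{10}$$

The decomposition may depend on $n$, and $1+f$ need not be nonnegative.

**Lemma 4** *Let $C_m=2^{2m+2}e$. If $f$ is $(\eta,B)$-small and $0<\eta\le1/(2C_m)$, then*

$$\sup_N\|\Lambda_N(1+f)-1\|_p\le2C_m\,\eta\,\exp(2^mB^2/\eta^2).$$

**Proof** We have

$$\Lambda_N(1+f)-1=\sum_{v=1}^N\binom Nv\operatorname{Sym}\big(f^{\otimes v}\otimes1^{\otimes(N-v)}\big).$$

For the term of order $v$, use the decomposition at scale $n=\lfloor N/v\rfloor$, and note that $\binom Nv\le(2en)^v$. Expanding $f^{\otimes v}$ gives at most $2^{(m+1)v}$ products.

Fix one product. Give each factor $a_S$ its own block of $n$ rows. If $b_S$ occurs $w$ times, give these $w$ factors one common block of $nw$ rows. The blocks can be taken disjoint, since $nv\le N$. Symmetrizing within the blocks first does not change the result of $\operatorname{Sym}$. The blocks are independent, so the $L^p$ norm is at most the product of the norms of the symmetrized blocks.

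A symmetrized $a_S$-block is the average of $a_S$ over all $n^k$ choices of one entry from each column in $S$. For independent centered variables and $1\le p\le2$, we have $E|\sum Y_i|^p\le2\sum E|Y_i|^p$ (von Bahr and Esseen, 1965). Apply this to each column in turn, conditionally on the others. The norm of the block is at most

$$n^{-k}(2n)^{k/p}\|a_S\|_p\le2^m\eta/n.$$

For a $b_S$-block, let $G$ be the symmetrization of $b_S^{\otimes w}$ over the $w$ positions in each column. The symmetrized block is the average of $\binom{nw}w^k$ copies of $G$, one for each choice of $w$ entries per column. These copies are orthogonal, because $G$ is canonical. The squared $L^2$ norm of the block is therefore at most $n^{-kw}\|G\|_2^2$.

Let $s_i$ be the singular values of $b_S$ for the splitting that attains $\|b_S\|_{op}$. The function $G$ is a further symmetrization of the function in (4), so $\|G\|_2^2\le h_w(s^2)$. Take $t=1/(2\eta^2n^{k-2})$, so that $ts_i^2\le1/2$. Then

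$$h_w(s^2)\le t^{-w}\prod_i(1-ts_i^2)^{-1}\le t^{-w}e^{2t\|b_S\|_2^2}\le(2\eta^2n^{k-2})^we^{B^2/\eta^2}.$$

The block thus has $L^p$ norm at most $(\sqrt2\,\eta/n)^we^{B^2/2\eta^2}$.

There are fewer than $2^m$ blocks of the second kind. The powers of $n$ cancel, and the term of order $v$ has norm at most $(C_m\eta)^v\exp(2^mB^2/\eta^2)$. Summing over $v$ proves the lemma. ■

### 5.2 The tail of a density is small

**Lemma 5** *Assume $\mathcal I<\infty$ and $\tau<\infty$. Let $f^{(K)}$ be functions whose one-variable marginals vanish, with $|f^{(K)}|\le C_0(\ell+1)$ and $\|f^{(K)}\|_1\to0$ as $K\to\infty$. For every $\eta>0$ there is $B$ such that $f^{(K)}$ is $(\eta,B)$-small for all large $K$. If $\tau=0$, one can take $B=\eta$.*

**Proof** Write $f=f^{(K)}$, $W=(\ell+1)/2$ and $\bar P=WQ$. Then $|f_S|\le2C_0W_S$, and $\bar P(W_S>t)\le P(\ell_S>t)$ for $t\ge1$. For $|S|\ge2$, therefore,

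$$\limsup_{u\to\infty}u\,\bar P\big(W_S>u^{|S|-1}\big)\le\tau. \tag{11}$$

For pairs the limit is zero, because $E_{\bar P}W_S=\|W_S\|_2^2$ is finite by (5).

Let $\Delta_S=\prod_{j\in S}(I-E_j)$, where $E_j$ integrates out $x_j$. The Hoeffding decomposition of $f$ is $f=\sum_{|S|\ge2}\Delta_Sf_S$. The map $\Delta_S$ has norm at most $2^m$ on $L^p$, and increases neither $\|\cdot\|_2$ nor the operator norm of any splitting.

For pairs, take $a_S=0$ and $b_S=\Delta_Sf_S$. Dominated convergence gives $\|f_S\|_2\to0$, so (10) holds for large $K$.

Now let $|S|=k\ge3$. Split $S$ into a pair $S'$ and the remainder $S''$. For a constant $A\ge1$, define

$$\Omega=\big\{W_S\le(An)^{k-1},\quad W_{S''}\le(An)^{k-3},\quad W_{S'}\le nA^{2-k}\big\}.$$

When $k=3$, the middle condition always holds. Take $b_S=\Delta_S(f_S1_\Omega)$ and $a_S=\Delta_S(f_S1_{\Omega^c})$. Below, $C$ does not depend on $A$, $n$ or $K$, and $o(\cdot)$ refers to $n\to\infty$ with $A$ fixed, uniformly in $K$.

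The integral of $W_S1_\Omega$ over $x_{S''}$ is at most $nA^{2-k}$, and its integral over $x_{S'}$ is at most $(An)^{k-3}$. By Schur's test,

$$\|b_S\|_{op}^2\le Cn^{k-2}/A.$$

By (11), and since $k\ge3$,

$$\|b_S\|_2^2\le C\int_0^{An}u^{k-2}\,\bar P(W_S>u^{k-1})\,du\le C(\tau+o(1))(An)^{k-2}.$$

Put $\beta=(k-1)/m<1$ and $U=W_S^{1/(k-1)}$. Then $\|a_S\|_p^p\le CE_{\bar P}[U^\beta1_{\Omega^c}]$ and $\bar P(U>u)\le C/u$. The region $U>An$ contributes at most $C(An)^{\beta-1}$. On the rest of $\Omega^c$ we have $U^\beta\le(An)^\beta$, and by (11) this set has probability at most $C/(An)+o(1/n)$. Hence

$$\|a_S\|_p^p\le\big(CA^{\beta-1}+o(1)\big)n^{\beta-1}.$$

The exponent is the one required in (10), since $\beta-1=p\,(\frac k{m+1}-1)$.

Choose $A$ large, and then $n_0$ large. The three estimates give (10) for all $n\ge n_0$, with $B=\eta$ if $\tau=0$. For $n<n_0$, take instead $b_S=0$ and $a_S=\Delta_Sf_S$. Since $\|W_S\|_p^p=E_{\bar P}U^\beta<\infty$, dominated convergence gives $\|f_S\|_p\to0$ as $K\to\infty$. This proves (10) at the remaining scales. ■

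## 6 General densities

We now split $P$ into a bounded core and a tail. The core must be bounded relative to its own marginals and must have the same relations as $P$. The following lemma is proved in Appendix A.

**Lemma 6** *Let $\mathcal I<\infty$, with $\lambda$ as in (5). For each large $K$ there is a function $g$ with $0\le g\le\min(\ell,K)$ and integral $1-\varepsilon$, where $\varepsilon\to0$ as $K\to\infty$, such that the law $P_K=gQ/(1-\varepsilon)$ has these properties.*

*(i) It has a bounded density with respect to the product $Q_K$ of its marginals.*

*(ii) Its correlation operator satisfies $R_K\ge\lambda I/2$ and $\|R_K-I\|_{HS}\le C$, uniformly in $K$.*

*(iii) Restriction is an isomorphism from $H$ onto the corresponding group of $P_K$.*

Write $r=\ell-g$ for the tail. Let $q=(1-\varepsilon)^{1-m}\prod_jg_j$ be the density of $(1-\varepsilon)Q_K$ with respect to $Q$. It has the same one-variable marginals as $g$. It is uniformly bounded, and it tends to one in $L^1$ as $K\to\infty$.

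### 6.1 Proof of Theorem 2

Fix $\delta\in(0,1)$. In this proof $C$ does not depend on $\delta$ or $K$. We first make a small fraction of the core independent, and then use those rows to absorb the tail.

Let $P_K^\delta=(1-\delta)P_K+\delta Q_K$. This law has the marginals of $P_K$, no nontrivial relations, and correlation operator $(1-\delta)R_K+\delta I$. Apply Lemma 3 to $P_K$ and $P_K^\delta$, with reference law $Q_K$. Together with Lemma 6 and Eq. (6), this gives

$$\lim_n\big\|\mathsf S_nP_K-|H|\xi_n\,\mathsf S_nP_K^\delta\big\|_1=\big\|\Gamma_{R_K}-\Gamma_{(1-\delta)R_K+\delta I}\big\|_1\le C\delta.$$

Rows drawn from the tail satisfy every relation, so adding them to a table leaves its parity check unchanged. We condition on the binomial number of core rows, as in (3). That number tends to infinity in probability, so

$$\limsup_N\big\|\Lambda_N(\ell)-|H|\xi_N\Lambda_N(\ell')\big\|_1\le C\delta,\qquad\ell'=(1-\delta)g+\delta q+r. \tag{12}$$

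Next let $r^\circ=\sum_jr_j-(m-1)\varepsilon$. This function has the same one-variable marginals as $r$, is uniformly bounded, and tends to zero in $L^2$. Put

$$\ell^*=(1-\delta)(g+r^\circ)+\delta.$$

For large $K$, this is a bounded density, at least $\delta/2$, whose one-variable marginals equal one. Hence there is a probability density $\ell''$ such that

$$\ell^*=(1-\tfrac\delta2)\ell''+\tfrac\delta2,\qquad\ell'=(1-\tfrac\delta2)\ell''+\tfrac\delta2(1+f),$$

where $f=\frac2\delta\big(r-(1-\delta)r^\circ+\delta(q-1)\big)$.

For fixed $\delta$, these functions $f$ satisfy the hypotheses of Lemma 5. Since $\tau=0$, we may take $B=\eta$ arbitrarily small in Lemma 4. By (3), for large $K$,

$$\sup_N\|\Lambda_N(\ell')-\Lambda_N(\ell^*)\|_1\le\sup_n\|\Lambda_n(1+f)-1\|_1\le\delta. \tag{13}$$

By dominated convergence, the correlation operator $R^*$ of $\ell^*$ tends to $(1-\delta)R+\delta I$ in Hilbert-Schmidt norm as $K\to\infty$. For large $K$, Lemma 3 gives $\Lambda_N(\ell^*)\rightsquigarrow\Gamma_{R^*}$, and (6) gives $\|\Gamma_{R^*}-\Gamma_R\|_1\le C\delta$. Combining this with (12) and (13), and letting $\delta\to0$, we obtain

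$$\Lambda_N(\ell)\rightsquigarrow|H|\,\xi\,\Gamma_R. \tag{14}$$

This proves the first assertion. For the second, $P$ and $P'$ have the same $Q$, $R$ and $\xi_N$. By (14), the difference of their likelihood ratios tends to zero in $L^1$. ■

### 6.2 Proof of Theorem 3

Bounded divergence implies contiguity, and contiguity excludes consistent tests. Thus (a) implies (b), and (b) implies (c).

Assume (d). By Lemmas 3 and 6, $\mathsf S_nP_K\preceq Q_K^n$ for each large $K$. Adding the tail rows and mixing over $n$ gives

$$\mathsf S_NP\preceq\mathsf S_N\big((q+r)Q\big).$$

The functions $f=q+r-1$ satisfy the hypotheses of Lemma 5. Take $\eta=1/(2C_m)$ and fix a large $K$. Lemma 4 then shows that $\Lambda_N(q+r)$ is bounded in $L^p$. By transitivity,

$$\mathsf S_NP\preceq Q^N, \tag{15}$$

and (a) follows by Section 4.1.

It remains to construct tests when (d) fails. Suppose first that $\mathcal I=\infty$. For each $\Pi$, the standardized cell counts converge in law to $\mathcal N(0,R^\Pi)$ under $\mathsf S_NP$ and to $\mathcal N(0,I)$ under $Q^N$. The Hellinger affinity of these limits is $\prod_i\big(2\sqrt{\lambda_i}/(1+\lambda_i)\big)^{1/2}$. If it were bounded away from zero uniformly in $\Pi$, then the $\lambda_i$ would be bounded away from zero and $\sum(\lambda_i-1)^2$ would be bounded, so $\mathcal I$ would be finite. Total variation is lower semicontinuous under weak convergence. Therefore

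$$\mathcal I=\infty\quad\Longrightarrow\quad\|\mathsf S_NP-Q^N\|_1\to2. \tag{16}$$

Now suppose that $\tau>\gamma>0$. There are a set $S$ of size $k\ge3$ and a sequence $u\to\infty$ along which $E=\{\ell_S>u^{k-1}\}$ has probability $\alpha=P(E)\ge\gamma/u$. We have $\alpha\to0$ and

$$Q(E)\le\alpha u^{1-k}\le\alpha^k\gamma^{1-k}.$$

Fix $a>0$ and take $N=\lfloor a/\alpha\rfloor$. Let $F_N$ be the event that some choice of one entry from each column in $S$ lies in $E$. This event is unchanged by shuffling. Looking only at the original rows gives

$$\mathsf S_NP(F_N)\ge1-e^{-a}-o(1). \tag{17}$$

Under $(P^\Pi)^N$, entries from distinct rows are independent. The other $O(N^{k-1})$ choices of entries have bounded densities with respect to independence. A union bound gives, for every fixed $\Pi$,

$$\mathsf S_NP^\Pi(F_N)\le\big(N^k+O(N^{k-1})\big)Q(E)\le a^k\gamma^{1-k}+o(1). \tag{18}$$

If $\tau=\infty$, take the trivial discretization, for which $P^\Pi=Q$. Choosing $a$ large and then $\gamma$ large makes both error probabilities arbitrarily small. A diagonal subsequence contradicts (c). ■

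### 6.3 Proof of Theorem 1

If $\mathcal I=\infty$, then (16) forces $M_N\to\infty$. Assume $\mathcal I<\infty$. If $\tau=0$, the limit follows from (8), (14) and (15).

For general $\tau$, let $\Pi$ make all relations measurable, and put $M_N^\Pi=D(\mathsf S_NP^\Pi\,\|\,Q^N)$. Lemma 2 and uniform integrability give $M_N^\Pi\to\mathcal I^\Pi+\log|H|$. Since $\Lambda_N(\ell^\Pi)$ is the conditional expectation of $\Lambda_N(\ell)$ given the cells of all entries,

$$M_N=M_N^\Pi+D(\mathsf S_NP\,\|\,\mathsf S_NP^\Pi). \tag{19}$$

Refining $\Pi$ proves the lower bound.

Finally, suppose that $\tau>0$. Fix $\gamma\in(0,\tau)$, and choose $a$ so small that $\omega=1-e^{-a}-a^k\gamma^{1-k}$ is positive. By (17), (18) and Pinsker's inequality, the last term in (19) has upper limit at least $2\omega^2$. The number $\omega$ does not depend on $\Pi$. Hence $\limsup M_N\ge\mathcal I+\log|H|+2\omega^2$. ■

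## 7 Conclusions

We have given the $m$-variable determinant of Bach and Jordan an exact meaning in Shannon's theory. When $\tau=0$ and there are no nontrivial relations, the mutual information is the first term of the sequence $M_N$ and the unregularized KGV contrast is its limit. For a fixed law $P\ll Q$, dependence in a broken sample can be detected along a subsequence in only three ways: a pair has infinite $\chi^2$-information, the operator $R$ is not invertible, or the tail constant is infinite.

The arithmetic term has relatives elsewhere. On finite alphabets, our relations correspond to the abelian embeddings of Bhangale et al. (2022). The factor $|G/[G,G]|$ appears in the count of complete mappings of a group by Eberhard et al. (2022). The fact that shuffled additive shares reveal essentially only their sum underlies the protocols of Ishai et al. (2006) and Balle et al. (2020). Theorem 2 is a qualitative counterpart of that fact for general joint laws. Wang and Hu (2026) study several shuffled lists in a different regime, where the signal grows with the sample size and the goal is to recover the matching.

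Several questions remain. First, when $0<\tau<\infty$, we have shown that the information is bounded and exceeds $\mathcal I+\log|H|$ along a subsequence, but we have not identified the excess. Second, our theorems give no rate of convergence. Finally, we have kept $P$ and $m$ fixed. Lemma 4 is uniform in $N$ and in the underlying spaces, but a full theory for laws that vary with $N$ would also have to account for relations that hold only approximately.

## A Truncation and relations

We prove Lemmas 1 and 6 together.

### A.1 The bounded core

We construct sets $G_j$ and put $g=\min(\ell,K)1_{G_1\times\cdots\times G_m}$. Start with the whole spaces, and cycle through the indices $j$ infinitely often. At each step, delete from $G_j$ the points at which the current marginal $g_j$ is less than $1/(2m)$. In the limit, $g_j\ge1/(2m)$ on $G_j$, by dominated convergence.

Deleting a set $E$ from $G_j$ removes mass at most $P_j(E)/(2m)$. Also $P_j(G_j^c)\le\varepsilon$, since all the mass above $G_j^c$ has been removed. Thus

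$$\varepsilon\le\int(\ell-K)_+\,dQ+\varepsilon/2,$$

so $\varepsilon\to0$. The lower bound on the marginals gives property (i).

Embed $L^2(P_{K,j})$ isometrically in $L^2(P_j)$ by multiplying by $\sqrt{g_j/(1-\varepsilon)}$. For $i\ne j$, the $(i,j)$ block of $R_K-I$, extended by zero, then has kernel

$$\Big(\frac{g_{ij}}{\sqrt{g_ig_j}}-\frac{\sqrt{g_ig_j}}{1-\varepsilon}\Big)1_{G_i\times G_j}.$$

This kernel converges in measure to $\ell_{ij}-1$, and it is dominated by $2m\ell_{ij}+2$ for large $K$. It therefore converges in $L^2$, which gives property (ii).

### A.2 Compactness and isolation of relations

*Compactness.* Let $\chi^n$ be tuples of circle-valued functions with $E_P\prod_j\chi_j^n\to1$. We claim that a subsequence converges in $L^2$ to a relation of $P$. For any $\Pi$ and $j$,

$$\Big|E_P\prod_i\chi_i^n\Big|\le\|\ell-\ell^\Pi\|_1+\big\|E[\chi_j^n\mid\Pi]\big\|_1.$$

Hence $\limsup_n\|\chi_j^n-E[\chi_j^n\mid\Pi]\|_2^2\le2\|\ell-\ell^\Pi\|_1$. The right side can be made arbitrarily small, so the sequence is totally bounded in $L^2$. Any limit point satisfies $E_P\prod_j\chi_j=1$ and is thus a relation.

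*Isolation.* Let $\chi^n$ be a relation of $P'$, where either $P'=P$, or $P'=P_{K_n}$ with $K_n\to\infty$. Suppose that $\chi_j^n\to1$ in $L^2(P_j)$ for every $j$. We claim that $\chi^n$ is trivial under $P'$ for large $n$. When $P'=P$, read $G_j$ as the whole space.

Let $\theta_j\in(-\pi,\pi]$ be the argument of $\chi_j^n$, and put $s^2=\sum_j\operatorname{var}_{P'}\theta_j$. Then $s\to0$ and $E_{P'}\theta_j\to0$. Let $A_j=G_j\cap\{|\theta_j|>1/m\}$. Chebyshev's inequality and the lower bound on the marginals give $P_j(A_j)\le Cs^2$.

The sum $\sum_j\theta_j$ lies in $2\pi\mathbb Z$ almost surely. If at most one of the events $A_j$ occurs, its absolute value is at most $\pi+1$, so it is zero. By (5) or property (ii), and the Cauchy-Schwarz inequality,

$$\frac\lambda2s^2\le\operatorname{var}_{P'}\sum_j\theta_j\le C\sum_{i<j}\int_{A_i\times A_j}\ell_{ij}\,dQ\le Cs^2\sum_{i<j}\|\ell_{ij}1_{A_i\times A_j}\|_2.$$

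The last sum tends to zero, because $\ell_{ij}\in L^2$. Thus $s=0$ for large $n$, as claimed.

*Proof of Lemma 1.* If $H$ were infinite, compactness would give a convergent sequence of relations from distinct classes. The ratios of consecutive terms would be nontrivial and would tend to one, contradicting isolation. ■

*Proof of property (iii).* Relations of $P$ restrict to relations of $P_K$. Restriction is injective on $H$ for large $K$, because $H$ is finite and $P_j(G_j)\to1$. Suppose that it fails to be onto along a sequence $K_n\to\infty$. Choose relations $\chi^n$ of $P_{K_n}$ outside the image, and extend each $\chi_j^n$ by one off $G_j$. Then $E_P\prod_j\chi_j^n\to1$, so a subsequence converges to a relation $\chi$ of $P$. By isolation, $\chi^n/\chi$ is eventually trivial under $P_{K_n}$, a contradiction. This completes the proof of Lemma 6. ■

## B The limit of the kernel generalized variance

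Give each variable a bounded kernel whose reproducing kernel Hilbert space is separable, consists of measurable functions, and is dense in $L^2(P_j)$. Its centered integral operator $T_j$ on $L_0^2(P_j)$ is positive, injective and of trace class. Put $D_\kappa=\bigoplus_jT_j(T_j+\kappa I)^{-1}$ and $V_\kappa=D_\kappa(R-I)D_\kappa$. The population counterpart of the regularized matrix in Eq. (12) of Bach and Jordan (2001) is $I+V_\kappa$. Since $V_\kappa$ has trace zero, the population contrast is

$$\mathcal I_\kappa=-\tfrac12\log\det(I+V_\kappa)=\tfrac12\operatorname{tr}\psi(V_\kappa),\qquad\psi(b)=b-\log(1+b).$$

We show that $\mathcal I_\kappa\to\mathcal I$ as $\kappa\to0$. The operators $D_\kappa$ tend strongly to $I$, so every finite-dimensional compression of $V_\kappa$ tends to that of $R-I$. The function $\psi$ is convex and nonnegative, so compression cannot increase $\operatorname{tr}\psi$. Hence $\liminf\mathcal I_\kappa\ge\mathcal I$, which settles the case $\mathcal I=\infty$.

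If $\mathcal I<\infty$, then both $V_\kappa$ and the compressions $R^\Pi-I$ tend to $R-I$ in Hilbert-Schmidt norm, with spectra in $[\lambda-1,m-1]$. On this interval $|\psi'(b)|\le C|b|$, so $\operatorname{tr}\psi$ is continuous in that norm. Therefore $\mathcal I_\kappa\to\frac12\operatorname{tr}\psi(R-I)=\mathcal I$.
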